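# Maximizing Influence Against a Competitor: A Short Proof by Sorting Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a company that must choose the early adopters of its product in a social network, knowing those of a competitor. Carnes, Nagarajan, Wild and van Zuylen proposed two models for this problem, the distance-based model and the wave propagation model. They showed that in both the best choice is NP-hard to find, and that hill climbing with sampled values is a $(1-\frac1e-\varepsilon)$-approximation with high probability. We give one short proof for both models. Label the nodes at random, and sort the paths leaving a consumer by length and then in dictionary order. Her adoption probabilities are those of copying the first early adopter at which a listed path ends, and the two models differ only in the direction in which a path is read. Since the list does not depend on the early adopters, monotonicity and submodularity follow together. We also give a single short hardness reduction for both models.

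**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** Approximation Algorithms, Social Networks, Competitive Diffusion, Submodularity

## 1. INTRODUCTION

A company that relies on word of mouth gives its product to a few consumers and hopes that their friends will follow. Kempe, Kleinberg and Tardos [8] showed that, in standard models for a single product, choosing these consumers greedily is provably good. Once the random choices are fixed, each early adopter reaches a fixed set of people, and the company is trying to make a union of sets large.

A competitor seems to spoil this picture. The two products block each other, and a new early adopter can change both when a consumer is reached and which friends she listens to. Carnes, Nagarajan, Wild and van Zuylen [2] proved that the greedy guarantee nevertheless survives in two models of competition. Their proof has four lemmas, one for monotonicity and one for submodularity in each model. The hardest, submodularity under wave propagation, combines a case analysis on distances with an induction and three auxiliary inequalities.

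Wave propagation was later studied as a competitive independent cascade with proportional tie-breaking; see Chen, Lakshmanan and Castillo [3]. Its submodularity also follows from theorems of Lu, Chen and Lakshmanan [10] and of Chen and Zhang [4] on a more general model. These authors fix a random tie-breaking order at each node and compare the cascades that start from different sets. The argument in [4], for example, takes the path along which the product reaches a consumer, removes an early adopter not on it, and derives a contradiction from the first node of the path that the competitor captures. Monotonicity is a separate ingredient. The sampling framework of Lin and Lui [9] covers both models of [2], but takes the two properties as assumptions.

In this paper we prove the theorems of [2] without comparing two cascades. We show directly that in both models the company is still trying to make a union of fixed random sets large. All that must be checked about the diffusion is that the first shortest path in dictionary order is found by taking the smallest label at each step.

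Section 2 collects the tools we use and the ideas we borrow. Section 3 defines the models, and Section 4 contains the theorems and proofs. The argument that replaces the four lemmas of [2] is in Section 4.2 and can be read directly after Section 3. We conclude in Section 5.

## 2. BACKGROUND

**Submodular function maximization:** A function $f$ on the subsets of a finite set $U$ is *monotone* if the gain $f(S\cup\{x\})-f(S)$ is always nonnegative. It is *submodular* if this gain does not increase as $S$ grows within $U-\{x\}$. The *Hill Climbing Algorithm* starts from $S=\emptyset$ and, $k$ times, adds an element $x\in U-S$ that maximizes $f(S\cup\{x\})$ or an estimate of it. Its analysis is due to Nemhauser, Wolsey and Fisher [11], and the version with estimates appears in [8]. We repeat the few lines needed.

For unequal costs only, we use a theorem of Sviridenko [13]. Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let nonnegative integer costs and a budget be given. Then hill climbing by gain per unit cost, combined with an enumeration of starting sets of size at most three, finds a set within budget whose value is at least $1-\frac1e$ times the best possible. It uses polynomially many evaluations of $f$.

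**Sampling:** By Hoeffding's inequality [6], the mean of $N$ independent copies of a random variable with values in $[0,n]$ misses its expectation by more than $\eta$ with probability at most

$$2\exp(-2N\eta^2/n^2). \tag{1}$$

**Influence as coverage:** Fixing the randomness to obtain a coverage function is the method of [8]. The random set of nodes able to win a given consumer is the reverse reachable set of Borgs et al. [1].

The closest precedent for our proof is due to Zehmakan, Zhou and Zhang [14]. They study a different process, in which undecided nodes poll a random neighbor in every round. For each node they recursively build a sequence whose first initially colored member determines the node's color, and they deduce monotonicity and submodularity. Our Lemma 2 is the same deduction.

Sampling a node by its smallest random label is a familiar device; see Cohen [5]. Shi et al. [12] rank nodes by distance and then by a fixed priority to obtain coverage in an influence blocking problem. This is essentially our order for the distance-based model.

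**Our results:** The theorems below are those of [2], including the extensions to directed graphs, edge lengths and costs indicated there. Our contribution is the proof. Its main step, Lemma 1, shows that wave propagation, like the distance-based model, is governed by a sorted list that does not depend on the early adopters. We also replace the two weighted set cover calculations of [2] by one count of degrees.

## 3. TWO MODELS OF COMPETITIVE DIFFUSION

The network is a graph $G=(V,E)$ on $n$ nodes, directed or undirected. Each edge $e$ is *active* independently with probability $p_e$, and $E_a$ denotes the set of active edges. Technologies $A$ and $B$ start from disjoint sets $I_A$ and $I_B$ of initial adopters, and $I=I_A\cup I_B$. All numerical data are rational.

Given $E_a$, call $w$ a *neighbor* of $v$ if an active edge leads from $w$ to $v$. A *path from $u$* is a sequence of distinct nodes $u=v_0,v_1,\dots,v_t$, with $t\ge0$, in which each $v_{i+1}$ is a neighbor of $v_i$. Paths thus trace influence backwards.

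Let $d(u)$ be the least length of a path from $u$ that ends in $I$. Each model specifies the probability $P(u)=P(u\mid I_A,I_B,E_a)$ that $u$ adopts $A$. If no path from $u$ ends in $I$, then $d(u)=\infty$ and $P(u)=0$.

### 3.1 The distance-based model

Edges have arbitrary nonnegative lengths, and a consumer copies a uniformly random nearest initial adopter. If $M(u)$ is the set of nodes of $I$ at which a path from $u$ of length $d(u)$ ends, then

$$P(u)=\frac{|M(u)\cap I_A|}{|M(u)|}. \tag{2}$$

### 3.2 The wave propagation model

Edges have length one, and a consumer copies a uniformly random neighbor among those reached one step before her. Thus $P=1$ on $I_A$ and $P=0$ on $I_B$. For $0<d(u)<\infty$, let $\Gamma(u)$ be the nonempty set of neighbors $v$ of $u$ with $d(v)=d(u)-1$. Then

$$P(u)=\frac{1}{|\Gamma(u)|}\sum_{v\in\Gamma(u)}P(v). \tag{3}$$

## 4. APPROXIMATING THE FOLLOWER'S BEST RESPONSE

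Fix either model and a set $I_B$. For $S\subseteq V-I_B$, let

$$F_{E_a}(S)=\sum_{u\in V}P(u\mid S,I_B,E_a),\qquad f(S)=\mathbb E\,[F_{E_a}(S)].$$

The influence function $f$ is written $\rho(\cdot\mid I_B)$ in [2] for the first model and $\pi(\cdot\mid I_B)$ for the second. The follower's problem is

$$\mathrm{OPT}=\max\{f(S): S\subseteq V-I_B,\ |S|=k\}. \tag{4}$$

Note that $f(\emptyset)=0$. Also $f(S)\ge 1/n$ for nonempty $S$, even with edges of length zero, because an initial adopter is among her own nearest initial adopters.

**THEOREM 1.** *In either model, let $1\le k\le|V-I_B|$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the Hill Climbing Algorithm with sampled values returns a $(1-\frac1e-\varepsilon)$-approximate solution of (4). Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

PROOF. We show in Lemma 2 that $f$ is monotone and submodular. The rest is standard.

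Suppose that every estimate used is within $\eta$ of the true value. Let $S_i$ be the set after $i$ steps, and let $O$ be optimal. For $i<k$,

$$\mathrm{OPT}-f(S_i)\le\sum_{x\in O-S_i}\big(f(S_i\cup\{x\})-f(S_i)\big)\le k\big(f(S_{i+1})-f(S_i)+2\eta\big).$$

The first inequality uses Lemma 2 and the second the greedy choice. So the gap $g_i=\mathrm{OPT}-f(S_i)$ satisfies $g_{i+1}\le(1-\frac1k)g_i+2\eta$, and

$$f(S_k)\ge\left(1-\tfrac1e\right)\mathrm{OPT}-2k\eta. \tag{5}$$

Since $\mathrm{OPT}\ge1/n$, it suffices to take $\eta=\varepsilon/(2kn)$.

Estimate each of the at most $kn$ required values by averaging $F_{E_a}$ over $N=\lceil \frac{n^2}{2\eta^2}\ln\frac{2kn}{\delta}\rceil$ fresh samples of $E_a$. By (1) and a union bound, all estimates are within $\eta$ with probability at least $1-\delta$. Each sample is evaluated in $O(n^3)$ arithmetic operations on numbers of polynomial size, by computing shortest paths and applying (2) or (3). □

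Inequality (5) also gives the ratio $1-\frac1e$ for exact values. It gives $1-\frac1e-\varepsilon$ for any estimates of relative error at most $\varepsilon/(2k)$, since every value estimated is at most $\mathrm{OPT}$.

**THEOREM 2.** *In either model, replace the constraint $|S|=k$ by $\sum_{v\in S}c_v\le C$, for nonnegative integers $c_v$ and $C$. Then Sviridenko's algorithm, applied to a sample average, achieves the guarantee of Theorem 1.*

PROOF. We may assume that some nonempty set is feasible, so that the optimum is at least $1/n$. Let $\eta=\varepsilon/(2n)$. Draw $N=\lceil\frac{n^2}{2\eta^2}\ln\frac{2^{n+1}}{\delta}\rceil$ samples of $E_a$ once, and let $\hat f$ be the average of the functions $F_{E_a}$.

By Lemma 2, $\hat f$ is monotone and submodular. By (1), with probability at least $1-\delta$ it is within $\eta$ of $f$ on all sets. In that event, the set returned for $\hat f$ has true value at least $1-\frac1e$ times the optimum, less $2\eta=\varepsilon/n$. □

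### 4.1 Hardness

**THEOREM 3.** *In either model it is NP-hard to decide whether the optimum of (4) reaches a given threshold. This holds even if $G$ is undirected, $|I_B|=1$, and all probabilities and lengths equal one.*

PROOF. We reduce from the NP-hard problem of deciding whether a graph $H$ has an independent set of size $k$ [7]. Let $D$ be the larger of $3$ and the maximum degree of $H$. Form $H'$ by subdividing every edge once and attaching leaves to each original node until it has degree $D$. Form $G$ by adding a node $b$ adjacent to all of $H'$, and put $I_B=\{b\}$.

Let $S$ be a set of $k$ nodes of $H'$. In both models, a node $v$ of $H'-S$ with $a_v$ neighbors in $S$ adopts $A$ with probability $a_v/(a_v+1)$. This is at most $a_v/2$, with equality exactly when $a_v\le1$. Hence

$$f(S)\le k+\frac12\sum_{v\in H'-S}a_v\le k+\frac12\sum_{s\in S}\deg_{H'}(s)\le k+\frac{kD}{2}.$$

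The last inequality is tight exactly when $S$ consists of original nodes. In that case the middle one is tight too, and the first is tight exactly when no subdivision node has both its neighbors from $H$ in $S$. So $f(S)$ reaches $k+kD/2$ if and only if $S$ is an independent set of $H$. □

### 4.2 Monotonicity and submodularity

Fix $E_a$. Give each node an independent uniform label from $[0,1]$. The labels are distinct with probability one. For each node $u$, let $L_u$ list all paths from $u$ in order of increasing length. Paths of equal length are put in the dictionary order of their label sequences, where a path is read

- *from its far end back to $u$* in the distance-based model, and
- *from $u$ out to its far end* in the wave propagation model.

The list $L_u$ depends on neither $I_A$ nor $I_B$. It is used only in the analysis.

**LEMMA 1.** *In either model, $P(u)$ is the probability that the first path of $L_u$ ending in $I$ exists and ends in $I_A$.*

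PROOF. If $d(u)=\infty$, both quantities are zero. Otherwise the path in question is the first, in dictionary order, of the shortest paths from $u$ to $I$.

In the distance-based model it ends at the node of $M(u)$ with the smallest label. This node is uniform in $M(u)$, which gives (2).

In the wave propagation model, the shortest paths from $u$ to $I$ are exactly those obtained by starting at $v_0=u$ and choosing any $v_{i+1}\in\Gamma(v_i)$ until $I$ is reached. The first of them therefore takes the smallest label in $\Gamma(v_i)$ at every step. The nodes of $\Gamma(v_i)$ are closer to $I$ than all nodes whose labels were inspected in earlier steps. So, conditioned on those steps, their labels are still independent and uniform, and $v_{i+1}$ is uniform in $\Gamma(v_i)$. The probability that such a random walk ends in $I_A$ is $1$ from $I_A$, is $0$ from $I_B$, and satisfies (3). Hence it equals $P(u)$. □

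**LEMMA 2.** *In either model, for any $I_B$ and $E_a$, the function $F_{E_a}$ is monotone and submodular. Hence so is $f$.*

PROOF. Cut $L_u$ just before the first path that ends in $I_B$, keeping the whole list if there is none. Let $R_u$ be the set of far ends of the paths that remain. This random set does not depend on $S$, and Lemma 1 says that

$$F_{E_a}(S)=\sum_{u\in V}\Pr[\,S\cap R_u\neq\emptyset\,]. \tag{6}$$

Therefore

$$F_{E_a}(S\cup\{x\})-F_{E_a}(S)=\sum_{u\in V}\Pr[\,x\in R_u\text{ and }S\cap R_u=\emptyset\,].$$

The right side is nonnegative and does not increase as $S$ grows. Both properties survive averaging over $E_a$. □

Lemma 1 concerns one consumer at a time. The shared labels need not reproduce the joint behavior of several consumers, and (6) does not require this.

As an illustration, modeled on Figure 1 of [2], let $u$ have two neighbors $y$ and $z$. Attach two leaves $a_1,a_2\in I_A$ to $y$ and one leaf $b\in I_B$ to $z$. The competing paths are $uya_1$, $uya_2$ and $uzb$. Read from the far end, they are decided by the smallest label among $a_1,a_2,b$, and $A$ wins with probability $\frac23$. Read from $u$, the winning technology is decided by the smaller label of $y$ and $z$, and $A$ wins with probability $\frac12$.

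## 5. CONCLUDING REMARKS

We have shown that in both models of Carnes et al. each consumer behaves as if she ranked the nodes that can reach her before either company moved, and then copied the highest-ranked initial adopter. The competitor only truncates this ranking, so the follower faces an expected coverage function, just as a company without a competitor does.

Since (6) holds term by term, the influence function remains monotone and submodular when consumers carry nonnegative weights. The proof does rely on both technologies using the same active edges at the same speed, because this is what lets one list serve both. It would be interesting to know which models without this symmetry still admit a ranking that is independent of the initial adopters.
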